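\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath,geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{A Sharp Threshold for Strong Equilibria in Convex Extended\\ Mean Field Games with Finite-Fuel Singular Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mean field games with finite-fuel singular controls and common noise, in which $\kappa$ times the conditional mean of the control is added to each player's state. Impact is permanent, and costs are strictly convex with random coefficients. For scalar controls, an equilibrium adapted to the given noise exists in all such games if and only if $\kappa\le1$. It is unique in all of them if and only if $-1<\kappa\le1$. For every $\kappa>1$ we construct a game with Brownian common noise that has no adapted equilibrium, and games without common noise whose equilibrium set is homeomorphic to any prescribed nonempty compact subset of the line. For $|\kappa|<1$ and under curvature bounds, open-loop $N$-player equilibria converge at rate $N^{-1/2}$.
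\end{abstract}

\section{Introduction}

Mean field games (MFGs) \cite{HMC,LL} describe a large population through one player who reacts to an aggregate. Under common noise the aggregate is random. An equilibrium is called \emph{strong} if the aggregate is adapted to the common noise and the control is adapted to the player's information. Compactness arguments give only weak equilibria, which may carry additional randomness \cite{CDL}.

For singular controls, relaxed equilibria without common noise were obtained by Fu and Horst \cite{FH}. Fu \cite{Fu} introduced the extended model, where the mean control of the population spills over into every state. Denkert and Horst \cite{DH} treated nonlinear jump impact, and Cohen and Sun \cite{CS} treated stationary problems. Strong equilibria under general common noise are known when the controls are strategic complements \cite{DFFN,HTZ}. The spillover in \cite{Fu} has the opposite sign: with convex costs, the more the others do, the less each player wants to do.

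We ask when this interaction has a strong equilibrium, and when the equilibrium is unique. With a player's own impact normalized to one, the game reads
\begin{equation}\label{MFG}
\left\{\begin{aligned}
1.~&\text{Given a process $\nu$ adapted to the common noise, minimize the cost \eqref{cost}}\\
&\text{over non-decreasing controls $Z$ with values in $[0,m]^d$, where } X_t=Z_t+\kappa\nu_t.\\
2.~&\text{Find $\nu$ such that the minimizer satisfies }\nu_t=\E[Z_t\,|\,\text{common noise}].
\end{aligned}\right.
\end{equation}
The cost is
\begin{equation}\label{cost}
\E\int_{[0,T]}\Big(\sum_{j=1}^df^j_t(X^j_t)+c_t(Z_t)\Big)\lambda(dt),\qquad \lambda(dt):=dt+\delta_T(dt).
\end{equation}
The functions $f^j$ and $c$ are convex and random, so uncontrolled additive noise in the state can be absorbed into $f^j$. The parameter $\kappa$ corresponds to the ratio $\kappa^{(i)}/\eta^{(i)}$ in \cite{Fu}. For $d=1$ and strictly convex costs we obtain the following answer.
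\begin{center}
\begin{tabular}{l|ccc}
&$\kappa\le-1$&$-1<\kappa\le1$&$\kappa>1$\\ \hline
existence of a strong equilibrium&always&always&can fail\\
uniqueness&can fail&always&can fail
\end{tabular}
\end{center}
The horizon is arbitrary in every entry. The positive results hold for any common and private noise. They require neither Lasry--Lions nor displacement monotonicity, both of which can fail for every $\kappa>0$; see Section \ref{sec:motivation}. The last column shows that beyond the threshold weak solutions are unavoidable, even for a scalar, uniformly convex problem on a short horizon. We are not aware of an earlier example of a convex singular control MFG with Brownian common noise and no strong equilibrium.

The convergence of $N$-player equilibria was raised as an open problem in \cite{Fu}. We prove it, with a rate, for open-loop equilibria of \eqref{MFG} when $|\kappa|<1$ and the curvature of the costs is bounded above and below. For an explicitly solvable case see \cite{GX}, and for the approximation in the other direction see \cite{CGL}.

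The positive results rest on the fact that the best response is non-expansive in the supremum norm. We prove this by an exchange argument of the kind used for submodular and $L^\natural$-convex functions \cite{Topkis,Murota}. For $|\kappa|<1$ it yields a contraction, much as in the oblique reflection problem \cite{HR}. Contraction conditions on an interaction through regular controls appear in \cite{Kobeissi}. For $\kappa\le0$ we follow the lattice approach of \cite{DFFN}. At $\kappa=1$, where the aggregate and the player have the same impact, neither approach applies. There existence follows from a theorem of Sine \cite{Sine} and Soardi \cite{Soardi}. Uniqueness follows because the difference of two equilibria would have to oscillate more often than the fuel allows.

The main construction concerns $\kappa>1$. A player who cares about the next period's state only on a rare private event reacts to that period's aggregate with slope close to $-\kappa$, but hardly contributes to it. A chain of such players amplifies a signal backward in time, while players who keep their positions carry it forward. Combining the two, we force any equilibrium to evaluate a prescribed Lipschitz function. Iterating the evaluation near time zero produces a recursion without adapted solutions, of the type found by Tsirelson \cite{Tsirelson}; see also \cite{Yor}. Players have been used as computational gates in finite games \cite{DGP}, and the need for public randomization in dynamic games goes back to \cite{HRR}. The difficulty here is that all players share one scalar aggregate and react to it with the same sign.

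Section \ref{sec:motivation} gives two examples, and Section \ref{sec:model} states the results. The positive results are proved in Section \ref{sec:below} and the negative ones in Section \ref{sec:beyond}.

\section{Motivation}\label{sec:motivation}

\subsection{Optimal Portfolio Liquidation}
Consider the liquidation model of \cite[Section 2.1]{Fu} with finite fuel, without resilience and without a dark pool. Cumulative purchases $Z^1$ and sales $Z^2$ move the spreads
\[
X^j_t=\sigma W^j_t+\sigma^0B^j_t+Z^j_t+\kappa\nu^j_t,\qquad j=1,2,
\]
where we have added a common Brownian motion $B$. By It\^o's formula, as in \cite[Appendix B]{Fu}, the trading cost of that model is $\frac12\sum_j\E[(X^j_T)^2]$ up to a constant. The total cost is therefore
\[
\E\Big[\sum_{j=1}^2\Big(\tfrac12(X^j_T)^2+\int_0^Tw_t(X^j_t-S^j_t)^2dt\Big)+\int_{[0,T]}\varrho_t\,(\chi+Z^1_t-Z^2_t)^2\lambda(dt)\Big].
\]
Here $S^j$ are price signals, $\chi$ is the initial inventory and $\varrho\ge0$. This is of the form \eqref{cost}.

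The urgency $w>0$ may depend on private information, and then the usual monotonicity conditions can fail. If two random positions differ by $D$, the Lasry--Lions and displacement conditions for the tracking term require, respectively,
\[
\kappa\,\E[D]\,\E[wD]\ge0\qquad\text{and}\qquad \E\big[w(D+\kappa\E[D])D\big]\ge0 .
\]
For any $\kappa>0$, both are violated if $D=-\kappa/2$ on a rare event, $D=1$ elsewhere, and $w$ is large enough on that event.

\subsection{Optimal Exploitation of Exhaustible Resources}
In \cite[Section 2.2]{Fu} a producer extracts an amount $Z_t\le m$. Without mean reversion the price is $P_t=P^0_t-Z_t-\kappa\nu_t$, where $P^0$ is a Brownian price and $\nu$ is the aggregate extraction. Maximizing the profit of that model amounts to minimizing $\frac12\E[P_T^2]$. Add a strictly convex depletion cost $c_t(Z_t)$ and a convex penalty for low prices, which may depend on the producer's private circumstances. This gives \eqref{MFG} with $d=1$. The condition $\kappa\le1$ says that aggregate extraction does not move the producer's price more than her own extraction does.

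\section{Extended MFGs with Singular Controls and Common Noise}\label{sec:model}

\textbf{Space and Filtration.} Fix $T,m\in(0,\infty)$. Let $(\Omega^0,\mathbb F^0,\PP^0)$ and $(\Omega^1,\mathbb F^1,\PP^1)$ be filtered probability spaces satisfying the usual conditions. They carry the common and the private noise, respectively. Their product is $(\Omega,\PP)$, and $\mathbb F=(\mathcal F_t)$ is the usual augmentation of the product filtration.

Let $\mathcal Z$ be the set of adapted, right-continuous, componentwise non-decreasing processes with values in $[0,m]^d$, with the convention $Z_{0-}=0$. We write $\E^1$ for integration over $\Omega^1$ and put $\overline Z_t:=\E^1[Z_t]$. The process $\overline Z$ is $\mathbb F^0$-adapted, right-continuous and non-decreasing.

\medskip\noindent
\textbf{Metric.} For an $\R^d$-valued process, $\|\cdot\|_p$ is the $L^p$ norm with respect to the product of $\PP$, $\lambda$ and the counting measure on $\{1,\dots,d\}$. For random variables, $\|\cdot\|_\infty$ is the usual essential supremum norm.

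\medskip\noindent
\textbf{Convention.} Inequalities and the operations $\wedge$, $\vee$, $(\cdot)^+$ act componentwise, and a scalar added to a vector is added to each component. An inequality between right-continuous processes that holds $\PP\otimes\lambda$-a.e.\ holds a.s.\ for all $t$.

\medskip
For $Z\in\mathcal Z$ and a bounded progressive $\R^d$-valued process $a$, let
\[
J(Z;a):=\E\int_{[0,T]}\Big(\sum_{j=1}^df^j_t(Z^j_t+a^j_t)+c_t(Z_t)\Big)\lambda(dt).
\]

\begin{definition}
A \emph{strong equilibrium} is a control $Z\in\mathcal Z$ that minimizes $J(\cdot\,;\kappa\overline Z)$ over $\mathcal Z$.
\end{definition}

We use the following assumptions.
\begin{itemize}
\item[$\mathcal A_1$.] The functions $f^j_t:\R\to\R$ and $c_t:\R^d\to\R$ are convex. For each fixed argument they are progressive and $\PP\otimes\lambda$-integrable. For each $(\omega,t)$, either $c_t$ or all of the $f^j_t$ are strictly convex.
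\item[$\mathcal A_2$.] For all $z,z'\in\R^d$ and $h\ge0$,
\[
c_t\big(z\wedge(z'+h)\big)+c_t\big(z'\vee(z-h)\big)\le c_t(z)+c_t(z').
\]
\item[$\mathcal A_3$.] There are constants $L,\mu_1,\mu_2\ge0$ with $\mu:=\mu_1+\mu_2>0$ such that the following hold. Each $f^j_t$ is differentiable, the difference quotients of its derivative lie in $[\mu_1,L]$, and $c_t(z)-\frac{\mu_2}2\sum_j(z^j)^2$ satisfies $\mathcal A_2$.
\end{itemize}
Assumption $\mathcal A_2$ is translation submodularity \cite{Murota}. For $d=1$ it follows from convexity. In general it holds for sums of convex functions of the coordinates $z^j$ and of the differences $z^i-z^j$, as in Section 2.1.

\begin{theorem}[Up to the threshold]\label{thm:below}
Assume $\mathcal A_1$ and $\mathcal A_2$.
\begin{itemize}
\item[(i)] If $\kappa\le1$, there is a strong equilibrium.
\item[(ii)] It is unique if $|\kappa|<1$, and also if $\kappa=1$ and $d=1$.
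\end{itemize}
\end{theorem}

\begin{theorem}[Beyond the threshold]\label{thm:beyond}
Let $d=1$ and $\kappa>1$, and let $T,m>0$ be arbitrary. Let $\mathbb F^1$ be generated by a Brownian motion $W$ and an independent uniform random variable known at time zero.
\begin{itemize}
\item[(i)] If $\mathbb F^0$ is generated by a Brownian motion $B$, there are costs satisfying $\mathcal A_1$--$\mathcal A_3$ for which no strong equilibrium exists.
\item[(ii)] Suppose $\mathbb F^0$ is trivial, and let $\mathcal K\subset\R$ be nonempty and compact. There are costs satisfying $\mathcal A_1$--$\mathcal A_3$ for which the set of strong equilibria, with the distance $\|\cdot\|_\infty$, is bi-Lipschitz homeomorphic to $\mathcal K$.
\end{itemize}
\end{theorem}

The $N$-player game, $N\ge2$, is played on $\Omega^0\times(\Omega^1)^N$ with the augmented product filtration, which every player observes. Player $i$ has the costs $f^j,c$ evaluated at $(\omega^0,\omega^i)$. She minimizes $J(\cdot\,;a)$, where $a$ is $\kappa$ times the average of the controls of the other $N-1$ players. Controls are open-loop.

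\begin{theorem}[Convergence]\label{thm:N}
Assume $\mathcal A_1$--$\mathcal A_3$ and $|\kappa|<1$. Let $Z$ be the strong equilibrium and put $\widehat Z^i:=Z(\omega^0,\omega^i)$. The $N$-player game has a unique Nash equilibrium $(Z^{N,i})_{i\le N}$. For each $p\in[1,\infty)$ there is a constant $C$, independent of $N$, such that
\[
\max_{i\le N}\|Z^{N,i}-\widehat Z^i\|_p\le CN^{-1/2}.
\]
\end{theorem}

\begin{remark}
(1) For $\kappa\le-1$, take $d=1$, $f_t(x)=x^2$ and $c=0$. Then $Z\equiv0$ and $Z\equiv m$ are both equilibria, since each minimizes the corresponding integrand pointwise. This completes the table in the introduction.

(2) A constant resilience rate $\rho$ can be removed by passing to the control $\int_{[0,\cdot]}e^{\rho s}dZ_s$. Our theorems then apply if the fuel constraint and $c$ are expressed in terms of that control. They do not cover resilience combined with an undiscounted inventory, or the regular control and nonlinear drifts allowed in \cite{Fu}.
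\end{remark}

\section{Existence and Uniqueness up to the Threshold}\label{sec:below}

In this section $\mathcal A_1$ and $\mathcal A_2$ are in force. By Lemma \ref{lem:BR}, $J(\cdot\,;a)$ has a unique minimizer, which we denote by $\mathcal R(a)$.

\subsection{Comparison of Best Responses}

\begin{lemma}\label{lem:comparison}
Let $Z=\mathcal R(a)$, $Z'=\mathcal R(a')$ and $D=Z-Z'$. Let $\tau$ be a stopping time with values in $[0,T]\cup\{\infty\}$, and let $h\ge0$ be a constant. If $a'-a\le h$ holds $\PP\otimes\lambda$-a.e.\ on $\{t\ge\tau\}$, then a.s.
\[
D_t\le H:=h\vee\max_jD^j_{\tau-}\qquad\text{for all }t\in[\tau,T].
\]
In particular, $\mathcal R$ reverses order and
\begin{equation}\label{nonexp}
\|\mathcal R(a)-\mathcal R(a')\|_\infty\le\|a-a'\|_\infty.
\end{equation}
\end{lemma}

\begin{proof}
Put $\Delta_t=(D_t-H)^+1_{\{t\ge\tau\}}$. From time $\tau$ on,
\[
Z-\Delta=Z\wedge(Z'+H)\ge Z_{\tau-},\qquad Z'+\Delta=Z'\vee(Z-H)\le m .
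\]
Hence both processes belong to $\mathcal Z$, and optimality gives
\begin{equation}\label{exchange}
J(Z-\Delta;a)+J(Z'+\Delta;a')\ge J(Z;a)+J(Z';a').
\end{equation}
So far the hypothesis on $a'-a$ has not been used.

Where $\Delta^j>0$, that hypothesis gives $Z'^j+a'^j\le Z'^j+H+a^j=Z^j-\Delta^j+a^j$. By convexity,
\[
f^j(Z'^j+a'^j+\Delta^j)-f^j(Z'^j+a'^j)\le f^j(Z^j+a^j)-f^j(Z^j+a^j-\Delta^j).
\]
Together with $\mathcal A_2$ this yields the reverse of \eqref{exchange}. Thus $Z-\Delta$ is optimal for $a$, and $\Delta=0$ by uniqueness. The last two claims follow by taking $\tau=0$, with $h=0$ and with $h=\|a-a'\|_\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:below}}

Let $\mathcal B$ be the set of classes of $\mathbb F^0$-progressive processes with values in $[0,m]^d$. It is a closed ball in the real $L^\infty$ space of a finite measure, and it is a complete lattice. Define
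\[
\Psi:\mathcal B\to\mathcal B,\qquad \Psi(\nu)=\overline{\mathcal R(\kappa\nu)}.
\]
The map $\nu\mapsto\mathcal R(\kappa\nu)$ is a bijection from the fixed points of $\Psi$ to the strong equilibria. By \eqref{nonexp}, $\Psi$ is Lipschitz with constant $|\kappa|$.

\medskip\noindent
\textbf{Step 1: existence, and uniqueness for $|\kappa|<1$.} For $|\kappa|<1$, apply the contraction principle. For $\kappa\le0$, the map $\Psi$ preserves order, and Tarski's theorem gives a fixed point. For $\kappa=1$ we use the theorem of Sine \cite{Sine} and Soardi \cite{Soardi}: in the real $L^\infty$ space of a finite measure, every non-expansive map of a closed ball into itself has a fixed point.

\medskip\noindent
\textbf{Step 2: uniqueness for $\kappa=1$ and $d=1$.} Let $Z,Z'$ be strong equilibria. Put $D=Z-Z'$, $x=\overline Z-\overline{Z'}$ and $M=\|x\|_\infty$. By \eqref{nonexp} we have $|D|\le M$, so it suffices to exclude $M>0$.

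Suppose $M>0$. Define $\mathbb F^0$-stopping times by $\tau_0=0$ and
\[
\tau_{k+1}=\inf\{t\in[\tau_k,T]:(-1)^kx_t<-M/2\},\qquad\inf\emptyset=\infty .
\]
For $k\ge1$, right-continuity gives $(-1)^kx_{\tau_k}\ge M/2$ and $\tau_{k+1}>\tau_k$ on $\{\tau_k<\infty\}$. The total variation of $x$ is at most $2m$. Hence $\tau_K=\infty$ a.s.\ for any fixed integer $K>1+2m/M$. Since $x_{0-}=0$, for every $k\ge0$ we also have, on $\{\tau_k<\infty\}$,
\begin{equation}\label{phases}
(-1)^kx_{\tau_k-}\le M/2,\qquad (-1)^kx_t\ge-M/2\quad\text{for }\tau_k\le t<\tau_{k+1}.
\end{equation}

We show by backward induction that there are constants $h_k\in[M/2,M)$ with $|x|\le h_k$ on $[\tau_k,T]$. Take $h_K=M/2$. Suppose $h:=h_{k+1}$ has been found. We treat even $k$; for odd $k$, exchange $Z$ and $Z'$ in the argument.

By \eqref{phases} and the induction hypothesis, $x\ge-h$ on $[\tau_k,T]$. Apply Lemma \ref{lem:comparison} with $a=\overline Z$ and $a'=\overline{Z'}$. Bounding the convex function $u\mapsto h\vee u$ by its chord on $[-M,M]$, we get
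\[
D_t\le h\vee D_{\tau_k-}\le h+(M-h)\frac{D_{\tau_k-}+M}{2M},\qquad t\in[\tau_k,T].
\]
The time $\tau_k$ depends only on $\omega^0$. Applying $\E^1$ and using \eqref{phases} gives
\[
x_t\le h+\tfrac34(M-h)=:h_k<M,\qquad t\in[\tau_k,T].
\]
This completes the induction. For $k=0$ it gives $M\le h_0<M$, a contradiction. \qed

\subsection{Convergence of the $N$-Player Games}

The fluctuations of an empirical mean are not small in $L^\infty$, so we need a version of \eqref{nonexp} in $L^p$.

\begin{lemma}\label{lem:Lp}
Assume $\mathcal A_3$ and let $\vartheta>1$. For all sufficiently large $p$, depending only on $\vartheta$ and $L/\mu$,
\[
\|\mathcal R(a)-\mathcal R(a')\|_p\le\vartheta\|a-a'\|_p .
\]
\end{lemma}

\begin{proof}
Keep the notation of Lemma \ref{lem:comparison} and put $x=|a-a'|$ componentwise. We use \eqref{exchange} with $\tau=0$ and an arbitrary $h\ge0$, so that $\Delta=(D-h)^+$. In each coordinate, the exchange alters the terms involving $f$ by
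\[
\int_0^\Delta\big(f'(Z'+a'+u)-f'(Z'+a+h+u)\big)\,du\le\Delta\big(L(x-h)^+-\mu_1(h-x)^+\big).
\]
By $\mathcal A_3$, it alters the terms involving $c$ by at most $-\mu_2h\sum_j\Delta^j$. Adding the same estimate with $a$ and $a'$ exchanged, we obtain
\[
\int(|D|-h)^+\big(\mu(h-x)-L(x-h)^+\big)\le0,
\]
where the integral is over $(\omega,t,j)$.

Let $p>3$. Bound $(|D|-h)^+$ by $|D|$ in the term with $L$, multiply by $h^{p-3}$ and integrate over $h>0$. This gives
\[
\Big(1-\frac2p\Big)\int|D|^p\le\int x|D|^{p-1}+\frac L\mu\int|D|x^{p-1}.
\]
If $D\neq0$, H\"older's inequality shows that $r=\|x\|_p/\|D\|_p$ satisfies $1-2/p\le r+(L/\mu)r^{p-1}$. For large $p$ this forces $r\ge1/\vartheta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:N}]
Lemmas \ref{lem:comparison}, \ref{lem:Lp} and \ref{lem:BR} hold on any filtered space satisfying the usual conditions. They therefore apply to the best response $\mathcal R^i$ of player $i$. By \eqref{nonexp}, the joint best response is a contraction for $\max_i\|\cdot\|_\infty$, so there is a unique Nash equilibrium.

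Next, $\mathcal R^i(\kappa\overline Z)=\widehat Z^i$. Indeed, integrating any control over the private noises of the other players gives an element of $\mathcal Z$. By Jensen's inequality this does not increase its cost against $\kappa\overline Z$.

Choose $\vartheta>1$ with $\vartheta|\kappa|<1$. It suffices to treat large $p$. Writing $e_N=\max_i\|Z^{N,i}-\widehat Z^i\|_p$, Lemma \ref{lem:Lp} gives
\[
e_N\le\vartheta|\kappa|\Big(e_N+\max_i\Big\|\frac1{N-1}\sum_{l\ne i}\widehat Z^l-\overline Z\Big\|_p\Big).
\]
Given $\omega^0$, the variables $\widehat Z^l_t$ are independent and bounded, with mean $\overline Z_t$. By Hoeffding's inequality the last norm is at most $CN^{-1/2}$.
\end{proof}

\section{Nonexistence and Nonuniqueness beyond the Threshold}\label{sec:beyond}

We work in the setting of Theorem \ref{thm:beyond} and fix $\kappa'\in(1,\kappa)$. Section \ref{sec:positions} constructs costs with prescribed best responses. Section \ref{sec:block} combines these responses to evaluate a function. Section \ref{sec:proof} proves the theorem.

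\subsection{Costs with Prescribed Responses}\label{sec:positions}

Divide $[0,T)$, or $(0,T)$, into deterministic intervals $[u,v)$, called \emph{rounds}, which accumulate at most at $0$. The first and second halves of a round $I$ are denoted by $I'$ and $I''$. A \emph{position} $e$ consists of the following data:
\begin{itemize}
\item an opening round $I_e$, with midpoint $t_e$, and a target round $K_e$;
\item an event $A_e$, known at the start of $I_e$;
\item a random interval $E_e$, made up of $I_e$ and possibly some subsequent rounds;
\item constants $b_e$ and $R_e>0$, called the base and the radius;
\item a non-increasing $\kappa'$-Lipschitz function $\Gamma_e:\R\to[-R_e,R_e]$, called the response.
\end{itemize}
The player \emph{holds} $e$ at time $t$ if $A_e$ occurs and $t\in E_e$. A \emph{schedule} is a countable family of positions with three properties.
\begin{itemize}
\item[(S1)] In each round exactly one position is held, and the position held is an adapted process. All $A_e$ and $E_e$ depend only on the private noise.
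\item[(S2)] $E_e$ is independent of $\mathcal F_{t_e}$. The numbers $\ell_e=\E|E_e|$ and $\ell'_e=\E|E_e\cap K''_e|$ are positive. The ratios $\ell_e/\ell'_e$ and $\ell_e/|I_e|$ are bounded uniformly in $e$.
\item[(S3)] The bands $[b_e-R_e,b_e+R_e]$ lie in $[0,m]$. If $e'$ opens in a later round than $e$, then $b_e+R_e\le b_{e'}-R_{e'}$.
\end{itemize}

Fix a schedule and a bounded $\mathbb F^0$-progressive \emph{signal} $S$. Let $b_t$ be the base of the position held at time $t$. For $\nu\in\mathcal B$ put
\begin{equation}\label{def-y}
y_t=\nu_t-\E[b_t]+S_t .
\end{equation}
The map $y\mapsto\Gamma_e(y)+\kappa y$ is an increasing bijection of $\R$. We may therefore define $\phi_e$ by
\[
\phi_e(0)=0,\qquad\phi'_e\big(\Gamma_e(y)+\kappa y\big)=R_e-\Gamma_e(y).
\]
Then $\phi_e'$ is non-decreasing, takes values in $[0,2R_e]$, and is Lipschitz with constant $\kappa'/(\kappa-\kappa')$. While $e$ is held, we set
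\begin{equation}\label{costs}
\begin{aligned}
c_t(z)&=\tfrac12(z-b_e+R_e)^2-\frac{2R_e\ell_e}{|I'_e|}1_{I'_e}(t)\,z,\\
f_t(x)&=\frac{\ell_e}{\ell'_e}1_{K''_e}(t)\,\phi_e\big(x-b_e-\kappa\E[b_t]+\kappa S_t\big).
\end{aligned}
\end{equation}
At time $T$, and at time $0$ if it lies in no round, we set $f=0$ and $c(z)=\frac12(z-m)^2$. These costs satisfy $\mathcal A_1$--$\mathcal A_3$ with $\mu_1=0$ and $\mu_2=1$. Every best response has $Z_T=m$.

\begin{lemma}\label{lem:response}
Let $\nu\in\mathcal B$ and $Z=\mathcal R(\kappa\nu)$. For each position $e$, the following hold a.s.\ on $A_e$.
\begin{itemize}
\item[(i)] Let $\hat y$ be a random variable known at the start of $I_e$, and let $\varepsilon\ge0$ be a constant such that a.s.\ $|y_t-\hat y|\le\varepsilon$ on $K_e''$. Then
\[
\Gamma_e(\hat y+\varepsilon)\le Z_t-b_e\le\Gamma_e(\hat y-\varepsilon),\qquad t\in E_e.
\]
\item[(ii)] For $t\in E_e\setminus I'_e$ we have $Z_t-b_e=\zeta_e:=Z_{t_e}-b_e$.
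\end{itemize}
\end{lemma}

\begin{proof}
While $e$ is held, the derivative of the running cost at $z=b_e+u$ is
\[
g_t(u)=u+R_e-\frac{2R_e\ell_e}{|I'_e|}1_{I'_e}(t)+\frac{\ell_e}{\ell'_e}1_{K''_e}(t)\,\phi'_e(u+\kappa y_t).
\]
Let $g^*_t(u)$ be the same expression with $\phi_e'(u+\kappa y_t)$ replaced by $R_e-u$. For $|u|\le R_e$, it is non-positive on $I'_e$ and non-negative afterwards, and
\begin{equation}\label{balance}
\E\int_{E_e}g^*_t(u)\,dt=\ell_e(u+R_e)-2R_e\ell_e+\ell_e(R_e-u)=0 .
\end{equation}

For each $e$, choose $u_e\in[-R_e,R_e]$ known at the start of $I_e$. Let $U_t=b_e+u_e$ while $e$ is held, with $U_0=U_{0+}$ and $U_T=m$. Then $U\in\mathcal Z$ by (S1) and (S3).

Suppose that $g_t(u_e)\ge g^*_t(u_e)$ whenever $e$ is held. Put $\Delta=(Z-U)^+$. Optimality of $Z$ and uniform convexity give
\[
0\ge J(Z;\kappa\nu)-J(Z\wedge U;\kappa\nu)\ge\sum_e\E\Big[1_{A_e}\int_{E_e}g^*_t(u_e)\Delta_t\,dt\Big]+\frac12\E\int_0^T\Delta_t^2\,dt .
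\]
The sum converges absolutely, since $g^*$ is bounded. While $e$ is held, $\Delta$ is non-decreasing, and $g^*$ changes sign at $t_e$. Hence $g^*_t(u_e)\Delta_t\ge g^*_t(u_e)\Delta_{t_e}$. Conditioning on $\mathcal F_{t_e}$ and using (S2) and \eqref{balance}, we see that each summand is non-negative. Thus $Z\le U$.

If instead $g_t(u_e)\le g^*_t(u_e)$ throughout, compare $Z$ with $Z\vee U$. The process $(U-Z)^+$ is non-increasing while a position is held, and the same argument gives $Z\ge U$.

Since $0\le\phi'_e\le2R_e$, the choice $u_e=R_e$ always satisfies the first condition, and $u_e=-R_e$ always satisfies the second. So $Z$ stays in the bands. For the position in (i), monotonicity of $\phi'_e$ also allows the choices $u_e=\Gamma_e(\hat y-\varepsilon)$ and $u_e=\Gamma_e(\hat y+\varepsilon)$, respectively. This proves (i).

On $E_e\setminus I'_e$ the running cost is increasing in $z\ge b_e-R_e$. Replacing $Z_t$ there by $Z_{t_e}$, on the event $A_e$, gives a control in $\mathcal Z$ with no greater cost. Uniqueness of the minimizer gives (ii).
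\end{proof}

Since $y$ is bounded, (i) with $\hat y=0$ and large $\varepsilon$ shows that $|\zeta_e|\le\sup|\Gamma_e|$. An \emph{idle} position lasts one round, has that round as its target, and has response zero. For such a position $\zeta_e=0$.

\subsection{Evaluation of a Lipschitz Function}\label{sec:block}

Choose $\alpha\in(1/\kappa',1)$ and put $\theta=\alpha\kappa'>1$. Then choose $q\in(0,1)$ so small that
\begin{equation}\label{parameters}
\rho:=\frac{1-\alpha(1+q)}4>0,\qquad q\theta<1,\qquad\gamma:=\frac{\theta}{1+q\theta}>1 .
\end{equation}
This choice is where $\kappa>1$ is needed. Put $\delta=\gamma/(1+\gamma)$.

Use the initial uniform variable to divide the players into six classes. Two classes, of masses $\alpha$ and $q\alpha$, consist of \emph{relays}. The other four, each of mass $\rho$, consist of \emph{readers}.

Let $G:\R\to\R$ be Lipschitz and constant near each of $\pm\infty$. Write $G=G_1+G_2$, where both terms are bounded and Lipschitz, $G_1$ is non-increasing and $G_2$ is non-decreasing. Put
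\[
M_G=2+\sup|G_1|+\sup|G_2|.
\]
A \emph{block} for $G$ consists of $n$ consecutive rounds $I_1,\dots,I_n$ of equal length, where $n\ge4$ is even and will be taken large. Every position opened in the block has radius
\[
R=(2+\gamma^n)M_G/(\alpha\rho).
\]
Those opened in round $k$ have base $b+(2k-1)R$, for some constant $b\ge0$. A player who is not assigned a position in a given round holds an idle one.

\medskip\noindent
\textbf{Relays.} For $k<n$, let $C_k$ be an event of probability $q$ determined by the increment of $W$ over $I''_k$. Let $A_1$ be the relay class of mass $\alpha$. Let $A_{k+1}$ consist of all relays outside $A_k\cap C_k$. By induction, $\PP(A_k)=\alpha$.

On $A_k$, for $k<n$, the player opens a position in round $k$ with target round $k+1$. It lasts two rounds on $C_k$ and one round otherwise. Its response is $y\mapsto-\theta_ky/\alpha$, truncated to $[-R,R]$, where
\[
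\theta_k=\theta\quad(k\le n-2),\qquad\theta_{n-1}=\theta/(1+\theta).
\]
For this position put $r_k=\E^1[1_{A_k}\zeta_e]$. Since $C_k$ is independent of the common noise and of the past at time $t_e$, we have $\E^1[1_{A_k\cap C_k}\zeta_e]=qr_k$.

\medskip\noindent
\textbf{Readers.} For $j=1,2$, one reader class opens a position in round $j$, with target round $j$ and a response $\Gamma^j$ defined below. It is held at least through round $n-1$. For this position put $v_j=\E^1[1_{A_e}\zeta_e]$.

\medskip
We use two kinds of blocks, each with an \emph{input} $s$.
\begin{itemize}
\item In a \emph{closed} block there is no common noise, the signal is zero, and no position is inherited from earlier rounds. The readers leave their positions after round $n-1$. We put $s=v_1+v_2$ and $\iota=0$.
\item In an \emph{open} block the readers also keep their positions in round $n$. In each of the rounds $1,\dots,n-1$, inherited positions and the signal together contribute the same amount $s$ to \eqref{def-y}. In round $n$ they contribute zero. We put $\iota=1$.
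\end{itemize}
In both cases $s$ is a function of the common noise known at the start of the block.

Let $Z$ be a strong equilibrium and $\nu=\overline Z$. By Lemma \ref{lem:response}(ii), the process \eqref{def-y} takes a single value $y_k$ on $I''_k$. With $V=\iota s+v_1+v_2$, these values are
\begin{equation}\label{system}
y_1=V-v_2+r_1,\qquad y_k=V+r_k+qr_{k-1}\quad(1<k<n),\qquad y_n=V-s+qr_{n-1}.
\end{equation}
Regard $V$ and $s$ as given. Under \eqref{system}, the equations $r_k=-\theta_ky_{k+1}$ become
\[
r_{n-1}=-\delta(V-s),\qquad r_k=-\gamma(V+r_{k+1})\quad(k\le n-2).
\]
Their solution is
\begin{equation}\label{amplifier}
r_k^*(V,s)=-\delta V+\delta(-\gamma)^{n-1-k}s .
\end{equation}
Thus the relays amplify $s$, but they do not amplify $V$.

We now define the readers' responses. For $s\in\R$ put
\[
\hat v_j=G_j(s),\qquad\hat V=\iota s+G(s),\qquad\hat r_k=r^*_k(\hat V,s).
\]
Let $\hat y_k(s)$ be given by \eqref{system} with these values. With $\Lambda=\delta\gamma^{n-2}$,
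\[
\hat y_1(s)=\Lambda s+(1-\delta)\hat V-G_2(s),\qquad\hat y_2(s)=-(\Lambda s-\delta\hat V)/\theta .
\]
For large $n$, the function $\hat y_1$ is an increasing bijection of $\R$ and $\hat y_2$ is a decreasing one. Their inverses have Lipschitz constants $O(1/\Lambda)$. Set
\[
\Gamma^j=\rho^{-1}\,G_j\circ\hat y_j^{-1},\qquad j=1,2.
\]
Both functions are non-increasing and bounded by $R$. Their Lipschitz constants are $O(1/\Lambda)$, and hence at most $\kappa'$ for large $n$.

\begin{lemma}\label{lem:block}
There is an $n$, depending only on $G_1$, $G_2$, $\kappa'$, $\alpha$ and $q$, with the following property. In any strong equilibrium of a schedule containing the block, if $|s|\le M_G$ a.s., then
\[
v_1+v_2=G(s)\qquad\text{and}\qquad y_k=\hat y_k(s)\quad(k\le n).
\]
Moreover, while a position $e$ opened in the block with target round $k$ is held,
\begin{equation}\label{Zs}
Z_t=b_e+\Gamma_e(\hat y_k(s)).
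\end{equation}
\end{lemma}

\begin{proof}
We have $|v_j|\le\sup|G_j|$, so $|V|$ and $|\hat V|$ are at most $2M_G$. Therefore $|r^*_k(V,s)|$ and $|\hat r_k|$ are at most $\alpha R$. The truncation of the relay responses is thus inactive at these values.

\medskip\noindent
\textbf{Step 1: $r_k=r_k^*(V,s)$ for $3\le k\le n-1$.} We use backward induction. Let $y^*_{k+1}$ be given by \eqref{system} with every $r_l$ replaced by $r^*_l(V,s)$. It is known at the start of round $3$, because $v_1$, $v_2$ and $s$ are. The induction hypothesis, which is not needed for $k=n-1$, gives
\[
y_{k+1}-y^*_{k+1}=q(r_k-r^*_k).
\]
Apply Lemma \ref{lem:response}(i) with $\hat y=y^*_{k+1}$ and integrate over $A_k$. This yields
\[
\|r_k-r^*_k\|_\infty\le\theta_k\|y_{k+1}-y^*_{k+1}\|_\infty\le q\theta\,\|r_k-r^*_k\|_\infty .
\]
Since $q\theta<1$, the claim follows.

\medskip\noindent
\textbf{Step 2: the first two rounds.} Put $\varepsilon=\|v_1-\hat v_1\|_\infty+\|v_2-\hat v_2\|_\infty$. Then $\|V-\hat V\|_\infty\le\varepsilon$. By Step 1 and \eqref{amplifier}, also $\|r_3-\hat r_3\|_\infty\le\varepsilon$.

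All hatted quantities are known at the start of the block. For $k=2$ and then $k=1$, Lemma \ref{lem:response}(i) and \eqref{system} give
\[
\|r_k-\hat r_k\|_\infty\le\theta\big(\varepsilon+\|r_{k+1}-\hat r_{k+1}\|_\infty+q\|r_k-\hat r_k\|_\infty\big).
\]
It follows that $\|y_j-\hat y_j(s)\|_\infty\le C\varepsilon$ for $j=1,2$, where $C$ depends only on $\theta$ and $q$.

Now apply Lemma \ref{lem:response}(i) to the readers. Since $\rho\,\Gamma^j(\hat y_j(s))=\hat v_j$,
\[
\varepsilon\le\rho\big(\operatorname{Lip}\Gamma^1+\operatorname{Lip}\Gamma^2\big)C\varepsilon .
\]
The factor in front of $\varepsilon$ is $O(1/\Lambda)$. Choosing $n$ so that it is less than one, we get $\varepsilon=0$. All quantities then equal their hatted versions, and \eqref{Zs} follows from Lemma \ref{lem:response}(i).
\end{proof}

A block can be used at any \emph{scale} $\beta>0$. This means replacing $G_j$, $M_G$ and $R$ by $\beta G_j(\cdot/\beta)$, $\beta M_G$ and $\beta R$. The Lipschitz constants do not change, so Lemma \ref{lem:block} holds with the same $n$.

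\subsection{Proof of Theorem \ref{thm:beyond}}\label{sec:proof}

\textbf{Step 1: proof of (ii).} Let $\pi$ be the projection of $\R$ onto $[\min\mathcal K,\max\mathcal K]$, and put
\[
G(s)=\pi(s)+\operatorname{dist}(\pi(s),\mathcal K).
\]
The set of fixed points of $G$ is $\mathcal K$. Cover $[0,T)$ by one closed block for $G$, with $b=0$, at a scale $\beta$ such that $2n\beta R\le m$. This defines a schedule, and we take the costs \eqref{costs}.

In an equilibrium, $s=v_1+v_2$ satisfies $|s|\le\beta M_G$. Lemma \ref{lem:block} gives $s=\beta G(s/\beta)$, that is, $s\in\beta\mathcal K$. It also shows that the equilibrium is the control $Z^s$ defined by \eqref{Zs} and $Z^s_T=m$.

Conversely, let $s\in\beta\mathcal K$. The control $Z^s$ has $v_j=\hat v_j$ and $r_k=\hat r_k$, and hence $v_1+v_2=s$. For $\nu=\overline{Z^s}$, the process \eqref{def-y} therefore equals $\hat y_k(s)$ on $I''_k$. Lemma \ref{lem:response}(i) with $\varepsilon=0$ shows that $\mathcal R(\kappa\nu)=Z^s$.

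The map $s\mapsto Z^s$ is Lipschitz, and so is its inverse $Z\mapsto v_1+v_2$. This proves (ii).

\medskip\noindent
\textbf{Step 2: the game in (i).} Let $\psi(u)=\operatorname{dist}(u,2\mathbb Z)$ and $G=4\psi1_{[0,4]}$. For integers $i$ put $T_i=2^{i-1}T$ and $\beta_i=2^i\beta$, where $\beta>0$ satisfies $4n\beta R\le m$.

For each $i\le0$, place on $[T_i,T_{i+1})$ an open block for $G$ at scale $\beta_i$, with $b=2n\beta_iR$. Its bands fill the interval $[2n\beta_iR,2n\beta_{i+1}R]$. Even blocks use two of the reader classes, and odd blocks use the other two. The readers of block $i$ keep their positions through round $n-1$ of block $i+1$, or until $T$ if $i=0$. Properties (S1)--(S3) hold. In particular, the ratios in (S2) are bounded because $n$ is the same for all blocks.

Let $\xi_i$ be a function of $B_{T_i}-B_{T_{i-1}}$ that is uniform on $[0,2]$. Let the signal be $\beta_i\xi_i$ in rounds $1,\dots,n-1$ of block $i$, and zero in round $n$. Again we take the costs \eqref{costs}.

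\medskip\noindent
\textbf{Step 3: no strong equilibrium exists.} Suppose there is one. Let $v^{(i)}$ denote the sum $v_1+v_2$ in block $i$. The input of block $i$ is
\[
s_i=v^{(i-1)}+\beta_i\xi_i .
\]
It is $\mathcal F^0_{T_i}$-measurable, and $|s_i|\le\beta_iM_G$. By Lemma \ref{lem:block}, the variables $u_i=s_i/\beta_i$ satisfy
\[
u_i=\tfrac12G(u_{i-1})+\xi_i,\qquad i\le0 .
\]
In particular, all $u_i$ lie in $[0,4]$. Hence $w_i=\psi(u_i)$ is $\mathcal F^0_{T_i}$-measurable and
\begin{equation}\label{tsirelson}
w_i=\psi(2w_{i-1}+\xi_i),\qquad i\le0 .
\end{equation}

The function $\psi$ maps the uniform law on any interval of length $2$ to the uniform law on $[0,1]$. This has two consequences. First, every $w_i$ is uniform on $[0,1]$, because $\xi_i$ is independent of $w_{i-1}$. Second, for each fixed $\xi$, the map $w\mapsto\psi(2w+\xi)$ preserves the uniform law on $[0,1]$.

Let $\mathcal H_i=\sigma(B_t-B_{T_i}:T_i\le t\le T)$. The variable $w_i$ is independent of $\mathcal H_i$, while $\xi_{i+1},\dots,\xi_0$ are $\mathcal H_i$-measurable. By \eqref{tsirelson} and the two facts above, the conditional law of $w_0$ given $\mathcal H_i$ is uniform. Thus $w_0$ is independent of every $\mathcal H_i$.

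As $i\to-\infty$, these $\sigma$-algebras increase and generate $\mathcal F^0_T$ up to null sets. Since $w_0$ is $\mathcal F^0_T$-measurable, it is independent of itself. This is impossible for a uniform random variable. \qed

\section{Conclusion}

For scalar finite-fuel games with permanent impact and strictly convex random costs, a strong equilibrium is guaranteed exactly when $\kappa\le1$, and uniqueness exactly when $-1<\kappa\le1$. As soon as the spillover exceeds a player's own impact, the equilibrium condition can encode a prescribed Lipschitz recursion, and both properties can fail. Our counterexamples use coefficients that depend on the private and common noise. We do not know whether the threshold is the same for deterministic costs of a scalar non-degenerate diffusion.

\appendix
\section{Existence of the Best Response}

\begin{lemma}\label{lem:BR}
Under $\mathcal A_1$, the functional $J(\cdot\,;a)$ has a unique minimizer in $\mathcal Z$ for every bounded progressive $a$.
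\end{lemma}

\begin{proof}
The set $\mathcal Z$ is convex and bounded in $L^2(\PP\otimes\lambda)$. To see that it is closed, let $Z^n\in\mathcal Z$ converge in that space. Along a subsequence, $Z^n_u$ converges a.s.\ for all $u$ in a countable dense set $Q\subset[0,T]$ containing $T$. Put $Z_T=\lim_nZ^n_T$ and
\[
Z_t=\inf_{u\in Q,\,u>t}\ \lim_nZ^n_u,\qquad t<T.
\]
Then $Z\in\mathcal Z$ by the usual conditions. Moreover, $Z^n_t\to Z_t$ at $T$ and at every continuity point of $Z$ in $(0,T)$. Hence $Z$ is the limit.

On a cube centred at $0$, a convex function $\varphi$ is bounded above by its maximum $\varphi^*$ over the vertices, and below by $2\varphi(0)-\varphi^*$. By $\mathcal A_1$, the integrand of $J(\cdot\,;a)$ thus has an integrable bound that is uniform over $\mathcal Z$. So $J(\cdot\,;a)$ is continuous on $\mathcal Z$. It is also strictly convex, and it therefore attains its minimum on the weakly compact set $\mathcal Z$ at exactly one point.
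\end{proof}

\end{document}
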